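\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[page]{appendix}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\title{Limits and Gains for Group Welfare in Pairwise\\ Vote Trading with Independent Intensities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We ask how far the mostly negative welfare findings of Jones (2024) can be improved by changing the way two voters trade votes. Throughout, preference intensities are independent of one another and of the voters' positions. If intensities have light tails (the NBUE class, which contains every log-concave density), then no single take-it-or-leave-it deal raises expected group welfare in any equilibrium. This holds for all bundles of votes, all distributions of positions, and all information about positions. In our other theorems, positions are private fair coins. On two issues with light tails, no truthful and voluntary rule for a single pair raises welfare, and with identically distributed log-concave intensities at most a fraction $1/e$ of the trades in Jones's naive equilibrium are beneficial. These bounds are tight. With many issues and identically distributed intensities, the conclusion reverses. We construct a truthful and voluntary randomized rule, tuned to the distribution, whose gain grows linearly in the number of issues whenever a planner who sees both traders' intensities could gain at all. For uniform intensities, the probability of a beneficial trade tends to $1$, compared with Jones's $1/9$, and the rule secures over $41\%$ of the planner's gain in the limit. For the same distribution, no lottery over fixed-terms trades and swap-dictatorial rules gains anything.

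\section{Introduction}

A majority vote counts how many people are on each side of a question and ignores how much they care. Trading votes across issues is an old response to this problem~\cite{BT}. Both parties to a voluntary trade expect to profit, but a trade matters only when it overturns a majority, and most members of that majority were not consulted. Riker and Brams~\cite{RB} showed by example that their loss can exceed the traders' gain. Later work has studied the dynamics of such trades~\cite{CP} and markets in which votes are sold for money~\cite{CLP} (see~\cite{CM} for a survey).

Jones~\cite{Jones} recently put the question in probabilistic form. Two voters with private preferences may swap a vote on one issue for a vote on another. He finds that the swap benefits the group with probability $1/9$ for uniform utilities and about $24.5\%$ for triangular utilities, although a skewed distribution can push this probability toward $1$. He suggests that the picture might change if voters traded bundles, knew something about their partners, or kept to their most valuable trades.

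Two other lines of research bear on these suggestions. The first replaces trading by a new procedure for the whole group. Bonus votes and qualitative voting can improve on majority rule under conditions on the distribution of intensities~\cite{CG,HV}, and linking many decisions approaches full efficiency in Bayesian equilibrium~\cite{JS}. Here we keep majority rule, and we only move whole votes within a pair of voters.

The second line concerns exchange in which honesty is optimal whatever the partner's values. In the classical settings, such exchange takes place at posted prices or in fixed proportions~\cite{HR,BJ}. For two agents with linear utilities and no money, the standard rules are \emph{swap-dictatorial}: a randomly chosen agent picks from a fixed menu~\cite{GC,Cheung}. Under a smoothness condition, these are the only anonymous truthful rules that allocate everything~\cite{Han,FWVP}. That literature counts only the welfare of the two agents. A vote trade must also cover the loss to everyone else.

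This paper makes three contributions, all for intensities that are independent of one another and of positions. First, we prove that under light tails no fixed deal between two voters helps the group, whatever is bundled and whatever is known about positions (Theorem~\ref{thm:deal}). Second, when positions are fair coins and there are two issues, we extend the impossibility to every truthful and voluntary rule for the pair (Theorem~\ref{thm:two}). We also show that Jones's $1/9$ and $24.5\%$ have the sharp ceiling $1/e$ among identically distributed log-concave intensities (Theorem~\ref{thm:e}). Third, again with fair coins and a common distribution of intensities, we construct a truthful and voluntary rule that helps the group once there are enough issues, provided any transfer of votes within the pair could (Theorem~\ref{thm:many}). The standard rules cannot do this even for the uniform distribution (Theorem~\ref{thm:sep}), and no fixed number of issues is enough for all distributions (Theorem~\ref{thm:nok}).

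\section{A Model of Trading Between Two Voters}

An odd number $n\ge3$ of voters $v_i$ decide $k\ge2$ issues $t_j$ by majority rule. The utility of $v_i$ on $t_j$ is $u_{i,j}=s_{i,j}|u_{i,j}|$. We call $s_{i,j}=\pm1$ her \emph{position} and $|u_{i,j}|$ her \emph{intensity}. As in~\cite{Jones}, she receives $u_{i,j}$ if $t_j$ passes and $-u_{i,j}$ if it fails, and group welfare is the sum of all payoffs. Each voter casts every vote she holds according to her position. Gains are measured against voting without trade.

We assume throughout that the $nk$ intensities are independent of one another and of the positions. On $t_j$ they share a density on $(0,\infty)$ with finite mean $\mu_j$. Jones takes $k=2$ and intensities at most $1$, but allows dependence within a voter's utility pair. We say that positions are \emph{fair coins} if they are independent and uniform on $\{-1,1\}$.

Until Section~\ref{sec:group}, only $v_1$ and $v_2$ trade, and the other voters are \emph{outsiders}. We write $X=(X_1,\dots,X_k)$ and $Y=(Y_1,\dots,Y_k)$ for the traders' intensities. On each issue at most one vote changes hands, and nothing the traders do depends on the outsiders' intensities.

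\begin{lemma}\label{lem:cost}
A transfer on $t_j$ changes the outcome exactly when the traders disagree on $t_j$ and the outsiders oppose the recipient by a margin of one. In that event the recipient gains twice her intensity, the giver loses twice hers, and the outsiders together lose $2\mu_j$ in expectation.
\end{lemma}

\begin{proof}
If the traders agree, no ballot changes. Otherwise let $s$ be the recipient's position and let $M=\sum_{i\ge3}s_{i,j}$, an odd number. The tally moves from $M$ to $M+2s$, so its sign changes exactly when $M=-s$. The outsiders then gain $2s\sum_{i\ge3}s_{i,j}|u_{i,j}|$, which has conditional mean $2sM\mu_j=-2\mu_j$.
\end{proof}

We say that intensities have \emph{light tails} if
\begin{equation}\label{eq:nbue}
\E(X_j-t)^+\le\mu_j\,P(X_j>t)\qquad\text{for all } j \text{ and all } t\ge0.
\end{equation}
In reliability theory this property is called ``new better than used in expectation'' (NBUE). A log-concave density has a nondecreasing hazard rate~\cite{BB}, and a nondecreasing hazard rate implies~\eqref{eq:nbue}~\cite{BP}. Exponential distributions give equality. Applying~\eqref{eq:nbue} to the level sets of a nonnegative, nondecreasing function $q$ and integrating over levels gives
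\begin{equation}\label{eq:q}
\E\int_0^{X_j}q(t)\,dt\le\mu_j\,\E\,q(X_j).
\end{equation}
Hazard rates bound a buyer's surplus in a similar way in the theory of money burning~\cite{HaR}.

\subsection{Equilibria of Fixed Deals}

A \emph{deal} is a pair of disjoint, nonempty sets of issues $A$ and $B$. The traders answer yes or no simultaneously. If both say yes, $v_1$ receives $v_2$'s votes on $A$ and $v_2$ receives $v_1$'s votes on $B$. Before answering, each sees her own intensities and a signal that includes her own positions. The positions and signals may have any joint distribution, provided they are jointly independent of the intensities. This covers knowing nothing about the others' positions, knowing all of them, and everything in between.

\begin{theorem}\label{thm:deal}
Suppose intensities have light tails. For every deal, every distribution of positions and signals as above, and every Bayes--Nash equilibrium, the expected gain in group welfare is at most zero. It is exactly zero if intensities are exponential and $|A|=|B|=1$.
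\end{theorem}

\begin{proof}
See Appendix~\ref{app:deal}.
\end{proof}

Roughly, a trader who accepts expects a surplus of at most one average intensity for each outcome she wins, and Lemma~\ref{lem:cost} charges the outsiders exactly that much.

Jones's equilibrium equations describe the deal $A=\{1\}$, $B=\{2\}$ when each signal consists of the trader's own positions. Theorem~\ref{thm:deal} therefore covers his uniform example, his piecewise constant example, and his two other symmetric examples. His skewed example lies outside our model because its intensities depend on positions.

Jones also measures how often a trade helps. Take two issues with the same intensity distribution, of mean $\mu$, and let positions be fair coins. In his \emph{naive equilibrium}, each trader asks for a vote on the issue she values more. A trade is \emph{beneficial} if the group's expected gain is positive, given one trader's utilities and given that her partner accepts.

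\begin{theorem}\label{thm:e}
In this setting, if the intensity distribution has a nondecreasing hazard rate, then a trade in the naive equilibrium is beneficial with probability at most $1/e$. Exponential intensities attain the bound.
\end{theorem}

\begin{proof}
Say $X_1>X_2$, so that the partner accepts when $Y_2>Y_1$. The two outcomes are equally likely to change. By Lemma~\ref{lem:cost}, the group's expected gain is a positive multiple of $X_1-X_2+\E|Y_1-Y_2|-2\mu$. Let $f$, $\bar F$ and $h=f/\bar F$ be the density, survival function and hazard rate. The trade is beneficial exactly when $|X_1-X_2|>t$, where
\[
t=2\mu-\E|Y_1-Y_2|=2\,\E\min(Y_1,Y_2)=2\int_0^\infty\bar F(x)^2\,dx.
\]
We have $\bar F(x+t)\le\bar F(x)e^{-th(x)}$ and $he^{-th}\le1/(et)$. Integrating over $\{\bar F>0\}$,
\[
P(|X_1-X_2|>t)=2\int f(x)\bar F(x+t)\,dx\le2\int h(x)e^{-th(x)}\bar F(x)^2\,dx\le\frac1e.
\]
For the exponential distribution $h=1/\mu$ and $t=\mu$, so both inequalities are equalities.
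\end{proof}

Intensity densities proportional to $e^{-\beta x}$ on $[0,1]$ approach this bound as $\beta\to\infty$, so it is also sharp for Jones's bounded utilities.

\subsection{Truthful Trading Rules}

A fixed deal gives the traders no way to negotiate terms or to exercise restraint, so we now allow general rules. From here on, positions are private fair coins. The traders report intensity vectors $x,y\in(0,b)^k$, where $b\le\infty$ bounds all intensities. Positions are not reported.

A \emph{trading rule} is a measurable map $z(x,y)\in[-1,1]^k$. If $z_j>0$, then $v_1$ receives $v_2$'s vote on $t_j$ with probability $z_j$. If $z_j<0$, a vote moves the other way with probability $|z_j|$.

Let $P_n=\binom{n-2}{(n-1)/2}2^{-(n-2)}$. Whatever a trader's own positions are, she expects a transfer to change the outcome with probability $P_n/2$. Given their intensities, the traders therefore expect to gain $P_n\,z\cdot X$ and $-P_n\,z\cdot Y$. A rule is \emph{truthful} if
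\begin{equation}\label{eq:T}
z(x,y)\cdot x\ge z(\tilde x,y)\cdot x\quad\text{and}\quad z(x,y)\cdot y\le z(x,\tilde y)\cdot y\qquad\text{for all }x,y,\tilde x,\tilde y,
\end{equation}
and \emph{voluntary} if
\begin{equation}\label{eq:V}
z(x,y)\cdot x\ge0\ge z(x,y)\cdot y\qquad\text{for all }x,y.
\end{equation}
Thus neither trader would lie or withdraw even if she knew her partner's intensities. By Lemma~\ref{lem:cost}, the group's expected gain is $P_n\Delta(z)$, where
\begin{equation}\label{eq:gain}
\Delta(z)=\E\,\Gamma,\qquad\Gamma=z(X,Y)\cdot(X-Y)-\sum_j\mu_j|z_j(X,Y)|.
\end{equation}
Sending votes in both directions with positive probability on the same issue would only increase the last sum, so nothing is lost by excluding it.

\begin{theorem}\label{thm:two}
Suppose positions are fair coins, $k=2$, and intensities have light tails. Then every truthful and voluntary rule has $\Delta(z)\le0$.
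\end{theorem}

\begin{proof}
See Appendix~\ref{app:two}, where we combine Equation~\eqref{eq:q} with an envelope argument like that of~\cite{HR}.
\end{proof}

One rule shows that the theorem is tight. Let $i(x)$ be the issue with the largest reported intensity, and put $z=e_{i(x)}-e_{i(y)}$, where the $e_j$ are unit vectors. This rule is truthful and voluntary, and for $k=2$ it is the naive equilibrium. For identically distributed intensities,
\[
\Delta(z)=2\Big(\E\max_jX_j-\mu\Big)-2\mu\Big(1-\frac1k\Big).
\]
For $k=2$ this equals $\E|X_1-X_2|-\mu$. Naive trading thus helps exactly when the Gini coefficient of intensities exceeds $1/2$, so some condition on the tails is needed. For exponential intensities, $\Delta=0$ when $k=2$ and $\Delta=\mu/3$ when $k=3$, so the theorem does not extend to three issues.

\section{Vote Trading on Many Issues}

In this section and the next, positions are fair coins and intensities have the same distribution on every issue, with mean $\mu$. A planner who sees $X$ and $Y$ and ignores incentives maximizes Equation~\eqref{eq:gain} by moving a vote exactly when the two intensities differ by more than $\mu$. Her value is
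\[
\Delta^*=k\,\E\big(|X_1-Y_1|-\mu\big)^+.
\]
In particular, no rule can help unless $P(X_1-Y_1>\mu)>0$. For uniform intensities on $[0,1]$, we get $\Delta^*=k\int_{1/2}^1(1-t)^2dt=k/24$.

\subsection{Limits of the Standard Rules}

Call a rule \emph{separable} if $z(x,y)-z(y,x)=\phi(x)-\phi(y)$ almost everywhere, for some bounded measurable $\phi$ with values in $\mathbb R^k$. A trade on fixed terms $\theta$, carried out when $\theta\cdot x>0>\theta\cdot y$, is separable with $\phi(x)=\theta\,\one\{\theta\cdot x>0\}$. A swap-dictatorial rule is the difference of the two traders' choices from a common menu, so it is separable too. So is any lottery over these rules, even after opposite transfers are cancelled.

\begin{theorem}\label{thm:sep}
If positions are fair coins and intensities are uniform on $[0,1]$, then every separable rule has $\Delta(z)\le0$, for every $k$.
\end{theorem}

\begin{proof}
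Let $K(x,y)=x_j-y_j-\frac12\sgn(x_j-y_j)$. This function is antisymmetric, and $\E K(x,Y)=0$ for all $x\in[0,1]^k$. Since $X$ and $Y$ are independent and identically distributed,
\[
2\,\E[z_j(X,Y)K(X,Y)]=\E\big[(\phi_j(X)-\phi_j(Y))K(X,Y)\big]=0.
\]
Hence $\E[z_j(X_j-Y_j)]=\frac12\E[z_j\sgn(X_j-Y_j)]\le\mu\,\E|z_j|$. Now sum over $j$.
\end{proof}

\subsection{A Rule That Helps the Group}

We therefore need a rule that uses both reports to find the issues on which the traders differ most, without rewarding exaggeration. Fix $\varepsilon>0$ and an integer $1\le m\le k$. For a set $A$ of $m$ issues, let $\one_A$ be its indicator vector, let $\one$ be the all-ones vector, and put
\[
\ell_A=\one_A+\varepsilon\one,\qquad p_A(x)=\frac{\ell_A\cdot x}{\one\cdot x}\in[\varepsilon,1+\varepsilon].
\]
Thus $p_A(x)$ is a trader's value for the bundle $\ell_A$, measured in units of the bundle $\one$. Given reports $x$ and $y$, choose the set $A$ of size $m$ that maximizes $p_A(x)/p_A(y)$, breaking ties in a fixed order, and define
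\begin{equation}\label{eq:w}
w(x,y)=\int_{p_A(y)}^{p_A(x)}(\ell_A-p\one)\,\frac{dp}{p^2}.
\end{equation}
The \emph{ratio rule} applies this construction once in each direction:
\begin{equation}\label{eq:z}
z(x,y)=\varepsilon(1+\varepsilon)\big(w(x,y)-w(y,x)\big).
\end{equation}

For a fixed $A$, Equation~\eqref{eq:w} is a sale at a random posted price, as in~\cite{HR}. The weight $p^{-2}$ makes both traders' gains increasing functions of the same ratio, so they agree about which $A$ is best. Cole, Gkatzelis and Goel~\cite{CGG} used agreement of this kind to choose truthfully between two allocation mechanisms.

\begin{lemma}\label{lem:truth}
The ratio rule takes values in $[-1,1]^k$ and is truthful and voluntary.
\end{lemma}

\begin{proof}
For every report, the average of $p_A$ over all sets of size $m$ is $\varepsilon+m/k$. The maximal ratio is therefore at least $1$, and the lower limit in~\eqref{eq:w} never exceeds the upper limit. It follows that every coordinate of $w$ lies between $-\int_\varepsilon^{1+\varepsilon}(p-\varepsilon)p^{-2}dp$ and $\int_\varepsilon^{1+\varepsilon}(1+\varepsilon-p)p^{-2}dp$. This interval has length $1/(\varepsilon(1+\varepsilon))$, so $|z_j|\le1$.

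Let $x,y$ be the true intensities and let $\rho_A=p_A(x)/p_A(y)$. For $\rho\ge1$ put
\[
\psi_1(\rho)=\rho-1-\log\rho,\qquad\psi_2(\rho)=\log\rho-1+1/\rho,
\]
and let both vanish for $\rho<1$. Both functions are nonnegative and nondecreasing. If $v_1$ reports $\tilde x$ and the set $A$ is chosen, then
\[
\frac{w(\tilde x,y)\cdot x}{\one\cdot x}=\int_{p_A(y)}^{p_A(\tilde x)}\frac{p_A(x)-p}{p^2}\,dp\le\int_{p_A(y)}^\infty\frac{(p_A(x)-p)^+}{p^2}\,dp=\psi_1(\rho_A).
\]
If instead $v_2$ reports $\tilde y$ and the set $A$ is chosen, then
\[
-\frac{w(x,\tilde y)\cdot y}{\one\cdot y}=\int_{p_A(\tilde y)}^{p_A(x)}\frac{p-p_A(y)}{p^2}\,dp\le\int_0^{p_A(x)}\frac{(p-p_A(y))^+}{p^2}\,dp=\psi_2(\rho_A).
\]
In each case an honest report gives equality and also selects the largest $\rho_A$. Hence $w$ satisfies~\eqref{eq:T} and~\eqref{eq:V}. Exchanging the traders' roles shows that $-w(y,x)$ satisfies them too, and therefore so does $z$.
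\end{proof}

\begin{theorem}\label{thm:many}
Suppose positions are fair coins and intensities are identically distributed with $P(X_1-Y_1>\mu)>0$. There are constants $\varepsilon,\alpha,c>0$, depending only on this distribution, such that the ratio rule with $m=\lceil\alpha k\rceil$ satisfies
\[
\Gamma/k\to c\quad\text{in }L^1\text{ as }k\to\infty.
\]
Consequently $\Delta(z)=(c+o(1))k$. Moreover, the group's expected gain is positive with probability tending to $1$, whether we condition on one trader's intensities or on both. For uniform intensities on $[0,1]$, the choice $\varepsilon=10/81$, $\alpha=1/9$ gives
\[
\frac{\Delta(z)}{\Delta^*}\to\frac{910}{2187}>0.416.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:many}.
\end{proof}

The hypothesis is exactly the condition $\Delta^*>0$, and it holds whenever intensities can be arbitrarily close to zero. With enough issues, then, truthful and voluntary trade can help the group if and only if the planner can. The number of issues required does not depend on $n$, but it must depend on the distribution.

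\begin{theorem}\label{thm:nok}
Let positions be fair coins. For every $k\ge2$ there is an interval such that, if intensities are uniform on it, then $\Delta^*>0$ but every truthful and voluntary rule on $k$ issues has $\Delta(z)\le0$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:nok}.
\end{proof}

\section{Trading Throughout the Group}\label{sec:group}

We now pair off all voters but one, as Jones does, and let every pair use the same truthful and voluntary rule with independent lotteries. Assume that the rule treats the issues symmetrically outside a null set of reports. This is true of the naive equilibrium and of the ratio rule, since ties have probability zero.

The tally of the voters outside a given pair is then independent of that pair, symmetric about zero, and identically distributed across issues. The other trades merely replace $P_n$ by another constant, so honest participation remains an equilibrium. Jones approximates the ballots as independent. We keep the dependence within pairs and let the group grow, using a normal limit of the kind used for bonus votes in~\cite{CG}.

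\begin{theorem}\label{thm:group}
In this setting, fix $k$ and suppose intensities have finite variance. Let $\nu=\E|z_1|$ and $\gamma=\E[z_1(X_1-Y_1)]/\mu$. As $n\to\infty$, the ratio of expected welfare with trading to expected welfare without trading tends to
\[
\frac{1+\gamma/2}{\sqrt{1+\nu}}.
\]
This limit exceeds $1$ whenever $\Delta(z)>0$.
\end{theorem}

\begin{proof}
Fix an issue. Let $V$ be the sum of one pair's ballots and $T$ the sum of its two utilities. Both have mean zero. Given the intensities, $V^2$ has mean $2$ without a transfer and equals $4$ with one. Likewise, $VT$ has mean $X_j+Y_j$ without a transfer and twice the recipient's intensity with one. Thus $\E V^2=2+2\nu$ and $\E VT=\mu(2+\gamma)$.

Welfare on the issue is the sign of the tally times the sum of all utilities. Divide both sums by $\sqrt N$, where $N=(n-1)/2$. The unpaired voter is negligible, so the sums converge jointly to a normal vector with the covariance matrix of $(V,T)$. The scaled utility sum is bounded in $L^2$, so expected welfare divided by $\sqrt N$ tends to $\sqrt{2/\pi}\;\E VT/\sqrt{\E V^2}$. Dividing by the value for $z=0$ gives the formula. Finally, $\Delta(z)=k\mu(\gamma-\nu)$ and $\sqrt{1+\nu}\le1+\nu/2$.
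\end{proof}

For uniform intensities, the naive equilibrium has $\nu=1/2$ and $\gamma=1/3$, so a large group loses about $4.7\%$ of its welfare. The ratio rule has $\nu\to455/4374$ and $\gamma/\nu\to4/3$ as $k\to\infty$ (Appendix~\ref{app:many}), which is a gain of about $1.8\%$.

The formula also shows why Theorem~\ref{thm:two} is stated for a single pair. With light tails, naive trading has $\gamma\le\nu=1/2$, so the limiting ratio is at most $5/\sqrt{24}\approx1.021$. Exponential intensities attain this small gain.

\section{Discussion}

Under independent, light-tailed intensities, the harm that Jones observed does not come from his particular examples or from the simplicity of his game. A single fixed deal cannot be rescued by larger bundles or by information about positions. On two issues with fair-coin positions, no truthful and voluntary rule for the pair does better than forbidding trade. His suggestion that voters keep to their most valuable trades can nevertheless be made compatible with their incentives when there are many issues.

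These results have limits. We do not treat intensities that are correlated across issues or with positions. Theorem~\ref{thm:two} does not cover rules that are truthful only on average over the partner's intensities. The ratio rule requires the traders to honor a lottery, and its two parameters are tuned to the distribution, although its incentives hold for every distribution.

Two questions remain for uniform intensities. We do not know the smallest number of issues on which a truthful and voluntary rule helps, only that it is finite and at least three. We also do not know the best limiting share of the planner's gain, which lies between $910/2187$ and $1$.

\begin{appendices}

\section{Proof of Theorem~\ref{thm:deal}}\label{app:deal}

Fix an equilibrium and condition on $v_1$'s signal. For $j\in A\cup B$, let $a_j$ be the conditional probability that $v_2$ says yes and that the deal would change the outcome of $t_j$. This event is determined by the positions, the signals, $Y$, and $v_2$'s private randomization, so it is independent of $X$. Saying no gives $v_1$ zero, and saying yes gives her $2(S-T)$, where
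\[
S=\sum_{j\in A}a_jX_j,\qquad T=\sum_{j\in B}a_jX_j.
\]
Her equilibrium gain is therefore $2\,\E(S-T)^+$, and she says yes almost surely on $\{S>T\}$.

Number the issues so that $A=\{1,\dots,|A|\}$, and let $S_j=\sum_{i\le j}a_iX_i$. Since $T\ge0$,
\[
(S-T)^+=\sum_{j\in A}\big[(S_j-T)^+-(S_{j-1}-T)^+\big]=\sum_{j\in A}\int_0^{X_j}a_j\one\{S_{j-1}+a_jt>T\}\,dt.
\]
Apply~\eqref{eq:q} to the $j$th term with the other intensities held fixed. This gives
\begin{equation}\label{eq:tele}
\E(S-T)^+\le\sum_{j\in A}\mu_ja_jP(S_j>T)\le\sum_{j\in A}\mu_ja_jP(v_1\text{ says yes}).
\end{equation}
Given her signal, $v_1$'s answer is independent of the event defining $a_j$. So $a_jP(v_1\text{ says yes})$ is the conditional probability that the outcome of $t_j$ actually changes. Averaging over the signal, $v_1$ gains at most $2\sum_{j\in A}\mu_jP(t_j\text{ changes})$. In the same way, $v_2$ gains at most $2\sum_{j\in B}\mu_jP(t_j\text{ changes})$. By Lemma~\ref{lem:cost}, the outsiders' expected loss is the sum of these two bounds.

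Now let intensities be exponential and $|A|=|B|=1$. The first inequality in~\eqref{eq:tele} is an equality because~\eqref{eq:q} is. The second is an equality because $S_1=S$ and either $a_1=0$ or $P(S=T)=0$. The same holds for $v_2$. \qed

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

Fix $y$, write $z(x)$ for $z(x,y)$, and let $U(x)=z(x)\cdot x$. By~\eqref{eq:T}, $U(x)=\max_{\tilde x}z(\tilde x)\cdot x$. Hence $U$ is convex and $z(x)$ is a subgradient at $x$. In particular, $z_1(t,x_2)$ is nondecreasing in $t$, and $U(\cdot,x_2)$ is an indefinite integral of it.

Let $C_1=\{x:x_1/y_1>x_2/y_2\}$. For $x\in C_1$ put $t_0=x_2y_1/y_2<x_1$, so that $x=(x_2/y_2)y+(x_1-t_0)e_1$. By~\eqref{eq:V},
\[
0\le z(x)\cdot x\le(x_1-t_0)\,z_1(x),
\]
so $z_1\ge0$ on $C_1$. The point $(t_0,x_2)$ is a valid report and a positive multiple of $y$, so the two inequalities in~\eqref{eq:V} force $U(t_0,x_2)=0$. Therefore, for every report $x$,
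\[
U(x)\one\{x\in C_1\}=\int_0^{x_1}q(t)\,dt,\qquad q(t)=z_1(t,x_2)\,\one\{(t,x_2)\in C_1\},
\]
and $q$ is nonnegative and nondecreasing. Applying~\eqref{eq:q} for each value of $X_2$ gives
\[
\E[U(X);X\in C_1]\le\mu_1\E\,z_1(X)^+.
\]
The same argument on $C_2=\{x:x_2/y_2>x_1/y_1\}$ gives the bound $\mu_2\E\,z_2(X)^+$. The remaining ray has probability zero. Averaging over $y$,
\[
\E[z\cdot X]\le\mu_1\E z_1^++\mu_2\E z_2^+.
\]
Exchanging the traders gives $\E[-z\cdot Y]\le\mu_1\E z_1^-+\mu_2\E z_2^-$. The sum of these inequalities is $\Delta(z)\le0$. \qed

\section{Proof of Theorem~\ref{thm:many}}\label{app:many}

\paragraph{Parameters.} Realize $(X_j,Y_j)_{j\ge1}$ as one independent sequence. Choose $r>1$ and $\tau>0$, put $Z_j=X_j-rY_j-\tau$, and suppose that the event $R=\{Z_1>0\}$ has positive probability. Define
\[
\alpha=P(R),\qquad\varepsilon=\frac{\E[X_1-rY_1;R]}{(r-1)\mu},\qquad p_+=\varepsilon+\frac{\E[X_1;R]}{\mu},\qquad p_-=\varepsilon+\frac{\E[Y_1;R]}{\mu}.
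\]
Then $\varepsilon>0$ and $p_+=rp_-$. Let $\lambda=\varepsilon(1+\varepsilon)(1/p_--1/p_+)>0$. We will show that
\begin{equation}\label{eq:limit}
\Gamma/k\to c:=2\lambda\,\E[X_1-Y_1-\mu;R]\qquad\text{almost surely and in }L^1.
\end{equation}

Besides the strong law of large numbers, we use two of its consequences. Almost surely, the following hold for every sequence of sets $J_k\subseteq\{1,\dots,k\}$.
\begin{enumerate}
\item[(i)] If $|J_k|=o(k)$, then $\sum_{j\in J_k}(X_j+Y_j)=o(k)$. Indeed, the sum is at most $M|J_k|+\sum_{j\le k}(X_j+Y_j)\one\{X_j+Y_j>M\}$ for every integer $M$.
\item[(ii)] If $\sum_{j\in J_k}|Z_j|=o(k)$, then $|J_k|=o(k)$. Indeed, $|J_k|\le M\sum_{j\in J_k}|Z_j|+\#\{j\le k:|Z_j|\le1/M\}$ for every integer $M\ge1$, and $P(Z_1=0)=0$.
\end{enumerate}

\paragraph{The selected bundle.} Let $E_k=\{j\le k:Z_j>0\}$. By the strong law, $|E_k|=\alpha k+o(k)$ and
\[
\frac1k\sum_{j\in E_k}Z_j\to(r-1)\varepsilon\mu-\tau\alpha.
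\]
Also $p_A(X)=\varepsilon+\frac1{\mu k}\sum_{j\in A}X_j+o(1)$ uniformly in $A$, and likewise for $Y$. Hence, uniformly over sets of size $m=\lceil\alpha k\rceil$,
\begin{equation}\label{eq:key}
\begin{aligned}
p_A(X)-rp_A(Y)&=-(r-1)\varepsilon+\frac{\tau\alpha}{\mu}+\frac1{\mu k}\sum_{j\in A}Z_j+o(1)\\
&=-\frac1{\mu k}\sum_{j\in A\triangle E_k}|Z_j|+o(1).
\end{aligned}
\end{equation}
Some set of size $m$ differs from $E_k$ in $o(k)$ elements. For that set,~\eqref{eq:key} tends to zero by (i), so its ratio $p_A(X)/p_A(Y)$ tends to $r$. Here we use $p_A(Y)\in[\varepsilon,1+\varepsilon]$. The maximizing set $A_k$ therefore has ratio at least $r-o(1)$, and~\eqref{eq:key} gives $\sum_{j\in A_k\triangle E_k}|Z_j|=o(k)$. By (ii), $|A_k\triangle E_k|=o(k)$. By (i), $p_{A_k}(X)\to p_+$ and $p_{A_k}(Y)\to p_-$.

\paragraph{The gain.} Evaluating the integral~\eqref{eq:w} now gives
\[
w(X,Y)=\Big(\frac1{p_-}-\frac1{p_+}+o(1)\Big)\one_{A_k}+\big(\eta+o(1)\big)\one,\qquad\eta=\varepsilon\Big(\frac1{p_-}-\frac1{p_+}\Big)-\log r.
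\]
The same argument applies to $w(Y,X)$, with $E_k'=\{j\le k:Y_j-rX_j>\tau\}$ in place of $E_k$. The sets $E_k$ and $E_k'$ are disjoint, and the terms $\eta\one$ cancel in~\eqref{eq:z}. Thus, uniformly outside a set of $o(k)$ issues,
\[
z_j=\lambda\one\{j\in E_k\}-\lambda\one\{j\in E_k'\}+o(1).
\]
On the exceptional issues $|z_j|\le1$, so (i) and the strong law give
\begin{equation}\label{eq:parts}
\frac{z\cdot(X-Y)}k\to2\lambda\,\E[X_1-Y_1;R],\qquad\frac{\|z\|_1}k\to2\lambda\alpha
\end{equation}
almost surely. Both sequences are bounded in absolute value by $1+\frac1k\sum_{j\le k}(X_j+Y_j)$, which is uniformly integrable, so they also converge in $L^1$. This proves~\eqref{eq:limit}.

\paragraph{Choosing $r$ and $\tau$.} Take $\tau=\mu$. Since $P(X_1-Y_1>\mu)>0$, we have $P(R)>0$ when $r$ is close enough to $1$. On $R$ we have $X_1-Y_1>\mu$, so $c>0$. Convergence in $L^1$ passes to conditional expectations. Hence $\Gamma$, $\E[\Gamma\mid X]$ and $\E[\Gamma\mid Y]$ are all positive with probability tending to $1$.

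For uniform intensities, take $r=2$ and $\tau=1/3$ instead. Then $R$ is the triangle with vertices $(\frac13,0)$, $(1,0)$ and $(1,\frac13)$, which has area $\frac19$ and centroid $(\frac79,\frac19)$. With $\mu=\frac12$ we find
\[
\alpha=\frac19,\quad\varepsilon=\frac{10}{81},\quad p_+=\frac{24}{81},\quad p_-=\frac{12}{81},\quad\lambda=\frac{455}{972},\quad c=\frac{2\lambda}9\Big(\frac23-\frac12\Big)=\frac\lambda{27}.
\]
Since $\Delta^*=k/24$, the limiting share is $24\lambda/27=910/2187$. Equation~\eqref{eq:parts} also gives the limits $\nu\to2\lambda/9=455/4374$ and $\gamma/\nu\to4/3$ used in Section~\ref{sec:group}. \qed

\section{Proof of Theorem~\ref{thm:nok}}\label{app:nok}

Let intensities be uniform on an interval of length $L$ with midpoint $\mu=L(1-\frac1{32k})$. The interval lies in $(0,\infty)$, and $\Delta^*>0$ because $L>\mu$.

Let $Q$ be the cube of possible intensity vectors. Let $x\mapsto x^\circ$ shrink $Q$ toward its center by the factor $1-\frac1{2k}$, and call the image $Q^\circ$. Each coordinate moves by at most $L/(4k)$, and $P(X\in Q^\circ)=(1-\frac1{2k})^k\ge\frac12$. For a truthful and voluntary rule, put
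\[
G=\E[z\cdot(X-Y)],\qquad N=\E\|z\|_1,\qquad N'=\E\big[\|z\|_1;\ X\in Q^\circ\text{ or }Y\in Q^\circ\big].
\]
We must show that $G\le\mu N$.

By~\eqref{eq:T}, $z(x,y)\cdot x^\circ\le z(x^\circ,y)\cdot x^\circ$. By~\eqref{eq:V}, the right side is at most $z(x^\circ,y)\cdot(x^\circ-y)$. Hence, for $x,y$ in the interior of $Q$,
\[
z(x,y)\cdot x\le L\|z(x^\circ,y)\|_1+\frac L{4k}\|z(x,y)\|_1.
\]
The vector $X^\circ$ has the law of $X$ conditioned on $Q^\circ$, so $\E[z\cdot X]\le2LN'+LN/(4k)$. The same bound holds for $\E[-z\cdot Y]$. Therefore
\begin{equation}\label{eq:first}
G\le4LN'+\frac{LN}{2k}.
\end{equation}
On the other hand, $|X_j-Y_j|\le L$ always, and $|X_j-Y_j|\le L(1-\frac1{4k})$ for all $j$ when either vector lies in $Q^\circ$. Therefore
\begin{equation}\label{eq:second}
G\le LN-\frac{LN'}{4k}.
\end{equation}
If $N'\le N/8$, then~\eqref{eq:first} gives $G\le\frac34LN\le\mu N$. Otherwise~\eqref{eq:second} gives $G\le L(1-\frac1{32k})N=\mu N$. \qed

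\end{appendices}
\end{document}
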